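# Random Projection Below the Johnson–Lindenstrauss Dimension Protects Consensual Aggregation from Bad Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel-based consensual aggregation of many regression machines can be run on a random projection of their predictions. We ask whether projecting can make it more accurate. Suppose that a proportion $\theta$ of the machines is correct and that the others are bounded but arbitrary. With $n$ observations, $m$ projected dimensions and the Gaussian kernel, we show that the worst-case risk is $\min\{1,\theta^{-1}(1/m+n^{-2/m})\}$ up to absolute constants. The method is therefore consistent, uniformly in the number of machines, exactly when $m\to\infty$ and $m=o(\log n)$. The best dimension is of order $\log n/\log\log n$. Without projection, or in the Johnson–Lindenstrauss regime, no choice of bandwidth gives uniform consistency. If the good machines are accurate only in mean square, the admissible dimensions end at order $\log\log n$. The main tool is a bias bound for randomly projected kernel weights that holds for every bounded design.

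## 1 Introduction

A regression problem usually comes with many candidate predictors, or *machines*, and combining them is an alternative to choosing one. Classical procedures give each machine a weight according to its fit (see, for example, Catoni (2004)). Consensual procedures put the weights on the observations instead: an observation matters when the machines treat it much as they treat the query point. The idea is due to Mojirsheibani (1999) in classification and to Biau et al. (2016) in regression.

Given machines $r_1,\dots,r_M$, write $\mathbf r=(r_1,\dots,r_M)$. The kernel version of Has (2023) predicts
$$
\frac{\sum_{i=1}^nY_iK_h(\mathbf r(x)-\mathbf r(X_i))}{\sum_{i=1}^nK_h(\mathbf r(x)-\mathbf r(X_i))}.
$$
Under a Lipschitz assumption, its risk exceeds that of the best machine by $O(n^{-2/(M+2)})$. This rate is uninformative once $M$ reaches $\log n$. For large libraries built without validation, Has (2022) proposed to project $\mathbf r(x)$ at random to $\mathbb R^m$. He used the Johnson–Lindenstrauss lemma (J-L), with $m$ of order at least $\log n$, to compare the projected method with the full one. His experiments with $M=1000$ also gave good results for $m$ below $10$.

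A projection that preserves distances also preserves their defects. One defect is the presence of *hubs*, points that are near neighbours of a large part of the data (Radovanović et al. (2010)). Bad machines can create hubs: a point at which they all give moderate predictions may be closer to every query than the points with the right response. This suggests the following question. *Can a projection too small to preserve distances protect the aggregation from bad machines, and which dimensions do so?*

Earlier analyses of nonparametric methods on projected data, such as Kabán (2015) and Guhaniyogi and Dunson (2016), require a support of low complexity whose geometry the projection preserves. Bounds without such assumptions are known for compressed least squares and empirical risk minimization (Maillard and Munos (2009), Kabán (2014), Reeve and Kabán (2021)), and our term $1/m$ is familiar from that work. Those procedures use the responses to find a good direction, which kernel weights cannot do.

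We answer the question with matching upper and lower bounds. We assume nothing about the number of machines, their dependence, or the intrinsic dimension of their predictions. To our knowledge, these are the first bounds showing that random projection turns a kernel rule that is not uniformly consistent into one that is.

Section 2 describes the method and states the bias bound. Section 3 gives the risk bounds, and Section 4 concludes. All proofs are in Section 5.

## 2 The aggregation method

### 2.1 Notation

The sample $\mathcal D_n=\{(X_i,Y_i)\}_{i\le n}$ and the test pair $(X,Y)$ are iid. The input has law $\mu$ on a Euclidean space of any dimension, and $\eta(x)=\mathbb E[Y\mid X=x]$. The machines are fixed measurable functions. Throughout,
$$|Y|\le1,\qquad |r_j|\le1\quad(1\le j\le M).$$
We put $R(x)=\mathbf r(x)/\sqrt M$, so that $\|R(x)\|\le1$. This normalization only rescales the bandwidth. The norm $\|\cdot\|_\infty$ is the essential supremum under $\mu$, and $\gamma_a$ is the density of $\mathcal N(0,aI_m)$. The letters $c,C$ denote positive absolute constants that may change from line to line.

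### 2.2 Random projection

Let $G$ be an $M\times m$ matrix of iid $\mathcal N(0,1/m)$ entries, independent of the data. For a row vector $v$, the variable $\|vG\|^2$ has the law of $\|v\|^2\chi_m^2/m$. Chernoff's bound gives an absolute $c_1>0$ such that
$$
\mathbb P(\chi^2_m\ge1.1m)\le e^{-c_1m},\qquad \mathbb P(\chi^2_m\le0.9m)\le e^{-c_1m},\qquad \mathbb P(\chi_m^2\le ym)\le(ey)^{m/2}.\tag{1}
$$

### 2.3 Aggregation on the projected features

Let $Z=R(X)G$, $Z_i=R(X_i)G$ and $K_h(z)=\exp(-\|z\|^2/(2h^2))$. The projected method and its loss are
$$
g_{n,h}(z)=\frac{\sum_iY_iK_h(z-Z_i)}{\sum_iK_h(z-Z_i)},\qquad \mathcal L(h)=\mathbb E\big[(g_{n,h}(Z)-\eta(X))^2\mid\mathcal D_n,G\big].
$$
We write $m=\infty$ for the full method, in which $G$ is the identity.

Let $\nu$ be the law of $Z$ given $G$, and $D_h(z)=\int K_h(z-z')\,\nu(dz')$. Given $(G,X)$, draw a *random neighbour* $X^*$ from the law
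$$\frac{K_h(Z-R(x)G)}{D_h(Z)}\,\mu(dx).$$
The population version of the method is $\bar g_h(Z)=\mathbb E[\eta(X^*)\mid G,X]$.

For small $m$, the vector $R(X^*)$ may be far from $R(X)$. Nevertheless, the two are close in each fixed direction.

**Proposition 1.** *For every $\mu$, $M$, finite $m$, $h>0$ and unit vector $w\in\mathbb R^M$,*
$$\mathbb E\,\langle w,R(X)-R(X^*)\rangle^2\le C\Big(\frac1m+mh^2\Big).$$

It is easy to recover $\langle w,R(X)\rangle$ linearly from $Z$ with mean square error $O(1/m)$. The difficulty is that $X^*$ is not a typical point. The kernel can overweight a set by a factor exponential in $m$, so it might select the points where this recovery fails.

## 3 Theoretical performance

Our first result compares the method with a Lipschitz function of linear combinations of the machines. It uses the bandwidth
$$h_n=56\,n^{-1/m}/\sqrt m,$$
which does not depend on the distribution.

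**Theorem 1.** *Let $f=\varphi(\langle w_1,\mathbf r\rangle,\dots,\langle w_k,\mathbf r\rangle)$, where $\varphi:\mathbb R^k\to\mathbb R$ is $1$-Lipschitz, and let $B=M\sum_i\|w_i\|^2$. For all integers $n,m\ge1$,*
$$\mathbb E\,\mathcal L(h_n)\le8\|f-\eta\|_\infty^2+C(1+B)\Big(\frac1m+n^{-2/m}\Big).$$

For example, the average of any subfamily containing a proportion $\theta$ of the machines has $B=1/\theta$. The method does not need to know this subfamily.

The remainder is sharp. For $0<\theta\le1/2$, define
$$\mathcal R_{n,m}(\theta)=\sup\ \mathbb E\inf_{h>0}\mathcal L(h).$$
The supremum runs over all $M$, all distributions, and all libraries in which at least $\theta M$ machines equal $\eta$. Since the infimum is inside the expectation, lower bounds on $\mathcal R_{n,m}$ apply to every data-driven bandwidth, including cross-validated ones.

**Theorem 2.** *For all integers $n,m\ge1$ and all $0<\theta\le1/2$,*
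$$
c\min\Big\{1,\frac1\theta\Big(\frac1m+n^{-2/m}\Big)\Big\}\le\mathcal R_{n,m}(\theta)\le C\min\Big\{1,\frac1\theta\Big(\frac1m+n^{-2/m}\Big)\Big\}.
$$
*The upper bound is achieved with $h_n$. For the full method, $\mathcal R_{n,\infty}(\theta)\ge c$.*

For fixed $\theta$, the worst-case risk therefore tends to zero if and only if $m\to\infty$ and $m/\log n\to0$. Its minimum over $m$ is of order $\log\log n/\log n$, and $m=\lfloor2\log n/\log\log n\rfloor$ achieves this order. In the J-L regime it stays bounded away from zero, even when half of the machines are exact.

**Remark 1.** One good machine is not enough. The proof gives, for even $M$, a library with one exact machine for which every predictor based on the projected test point has risk at least $1/162$ whenever $m\le M/4-1$. After projection, the natural benchmark is thus a quantile of the library, as in the quantile regret of Chaudhuri et al. (2009).

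We now measure the machines in mean square. Let $\mathcal E_\theta$ be the $\lceil\theta M\rceil$-th smallest of the numbers $\mathbb E(r_j(X)-\eta(X))^2$.

**Theorem 3.**

*(a) If $1\le m\le\frac15\log\log n$, then for every $w\in\mathbb R^M$,*
$$\inf_{h>0}\mathbb E\,\mathcal L(h)\le\mathbb E\big(\langle w,\mathbf r(X)\rangle-\eta(X)\big)^2+C\,\frac{1+M\|w\|^2}{m}.$$
*In particular, $\inf_h\mathbb E\,\mathcal L(h)\le\mathcal E_\theta+C/(\theta m)$.*

*(b) For every sufficiently large $n$, there are a distribution and a library with $\mathcal E_{1/2}\le1/\log n$ such that*
$$\mathbb E\inf_{h>0}\mathcal L(h)\ge c\qquad\text{for all }\ C\log\log n\le m\le\infty.$$

Part (a) has leading constant one and assumes only boundedness. By Theorem 2 and part (b), the smallest remainder that can be guaranteed against the median machine is of order $1/\log\log n$. Part (b) also shows that the supremum norm in Theorem 1 cannot be replaced by the $L_2(\mu)$ norm.

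## 4 Conclusion

In consensual aggregation, the projected dimension acts as a regularization parameter. Too few dimensions mix the good machines with the bad ones, at a cost of $1/(\theta m)$. Too many allow hubs and sparse regions to spoil every bandwidth, at a cost of $n^{-2/m}/\theta$. In between, the projected method has a guarantee that the full method lacks.

These are worst-case results for the Gaussian kernel with a global bandwidth, and the constants have not been optimized. They describe this method only: procedures that weight the machines by their fit can achieve a remainder of order $(\log M)/n$ (Catoni (2004)).

## 5 Proofs

### 5.1 Auxiliary lemmas

The first lemma is the covering argument of Devroye and Krzyżak (1989), with explicit dependence on $m$.

**Lemma 1.** *For every probability measure $\nu$ on $\mathbb R^m$, all $b,h>0$ and all $z_0$,*
$$\int\frac{K_b(z-z_0)}{D_h(z)}\,\nu(dz)\le(5+5b/h)^m.$$
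*In particular, $\int D_{\sqrt3h}/D_h\,d\nu\le14^m$.*

*Proof.* Partition $\mathbb R^m$ into cubes $Q$ of side $h$. On $Q$ we have $D_h\ge e^{-m/2}\nu(Q)$. The integral is therefore at most
$$e^{m/2}\sum_Q\sup_{z\in Q}K_b(z-z_0)\le e^{m/2}\big(3+\sqrt{2\pi}\,b/h\big)^m,$$
where the sum factorizes over coordinates and each factor is compared with an integral. For the last claim, integrate in $z_0$ against $\nu$. ∎

**Lemma 2.** *If $n^{1/m}\ge56$ and $h\ge h_n$, then $\mathbb E\,\mathcal L(h)\le\mathbb E(\bar g_h(Z)-\eta(X))^2+C/m$.*

*Proof.* Condition on $(G,X)$ and omit the argument $Z$. Put
$$\hat D=\frac1n\sum_iK_h(Z-Z_i),\qquad \hat A=\frac1n\sum_i(Y_i-\bar g_h)K_h(Z-Z_i).$$
Their means are $D_h$ and $0$, and their variances are at most $D_h/n$ and $4D_h/n$. Since
$$(g_{n,h}-\bar g_h)D_h=\hat A+(g_{n,h}-\bar g_h)(D_h-\hat D),$$
the conditional mean of $|g_{n,h}-\bar g_h|$ is at most $4/\sqrt{nD_h}$.

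Chebyshev's inequality gives $\mathbb P(\|Z\|^2>2)\le2/m$. Lemma 1 with $b=1/\sqrt m$ and $z_0=0$ gives
$$\mathbb E\frac{\mathbf 1\{\|Z\|^2\le2\}}{nD_h(Z)}\le\frac{(5e)^m}{n}\Big(1+\frac{n^{1/m}}{56}\Big)^m\le2^{-m}.$$
Hence $\mathbb E|g_{n,h}-\bar g_h|\le C/m$. Finally, $(g_{n,h}-\eta)^2\le(\bar g_h-\eta)^2+4|g_{n,h}-\bar g_h|$. ∎

We also need two elementary dimension-free maximal inequalities, in the spirit of Stein (1970). Let $H_a$ denote convolution with $\gamma_a$. For $u\in\mathbb R^2$ with $\|u\|\le1/2$, and a bounded measurable $f$ on $(\mathbb R^m)^2$, put
$$\Pi_uf(\chi)=\mathbb Ef\big(u\chi+(I_2-uu^\top)^{1/2}\xi'\big),\qquad\chi\in\mathbb R^m.$$
Here $u\chi=(u_1\chi,u_2\chi)$, the vector $\xi'$ is standard Gaussian in $(\mathbb R^m)^2$, and the matrix acts on its two blocks.

**Lemma 3.**

*(i) For Lebesgue measure, $\big\|\sup_{1/2\le a\le9/2}|H_af|\big\|_2\le2\|f\|_2$.*

*(ii) For standard Gaussian measures, and any segment $\Sigma$ in the disc $\|u\|\le1/2$, we have $\big\|\sup_{u\in\Sigma}|\Pi_uf|\big\|_2\le2\|f\|_2$.*

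*Proof.* In both cases, bound the supremum by the modulus at an endpoint plus the integral of the modulus of the derivative.

For (i), Plancherel's theorem gives $\|\partial_aH_a\|_{2\to2}\le1/(ea)$, and $1+(\log9)/e<2$.

For (ii), let $L_u=u^\top\otimes I_m$. The operator $\Pi_u$ maps $e^{\langle y,\cdot\rangle-\|y\|^2/2}$ to $e^{\langle L_uy,\cdot\rangle-\|L_uy\|^2/2}$. It therefore acts on the $k$-th Wiener chaos as $L_u^{\otimes k}$ (this is second quantization; see Janson (1997), Chapter 4). Its derivative in a unit direction has norm at most $\sup_{k\ge1}k\|u\|^{k-1}\le1$, and $\Sigma$ has length at most $1$. This proves the claim for polynomials. Approximation in $L_2$ extends it to bounded $f$ and finite subsets of $\Sigma$. Continuity of $u\mapsto\Pi_uf(\chi)$ completes the proof. ∎

### 5.2 The main lemma

The next lemma shows that a neighbour far from the query in one coordinate is rarely exceptional with respect to the random image of that coordinate.

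Under $\mathbb P_0$, let $x=(S,U)$ and $x^*=(S^*,U^*)$ be iid in $\mathbb R\times\mathbb R^m$, and let $\omega\sim\mathcal N(0,I_m)$ be independent of them. Define
$$t=S-S^*,\qquad\Delta=U-U^*+t\omega,\qquad p=\mathbb E_0[\gamma_1(\Delta)\mid x,\omega],\qquad d\mathbb P=\frac{\gamma_1(\Delta)}p\,d\mathbb P_0.$$

**Lemma 4.** *Let $T\ge100$, $\ell>0$ and $q=\mathbb P_0(|\langle\omega,U\rangle|\ge\ell/2)$. Then*
$$\mathbb P\big(1.01T\le|t|\le1.1T,\ |\langle\omega,U^*\rangle|\ge\ell\big)\le64\,q^{1/13}.$$

The idea is to treat part of $t\omega$ as noise added to the query. We bound $p$ from below by the density of this noisy query, and that density then cancels on integration.

*Proof.* By the symmetry $(S,S^*,\omega)\mapsto(-S,-S^*,-\omega)$, it suffices to treat $t>0$ with constant $32$.

**Step 1: auxiliary variables.** Let
$$I=\lfloor100S/T\rfloor,\qquad s=S-IT/100\in[0,T/100),\qquad s^*=IT/100-S^*.$$
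Then $t=s+s^*$, and $1.01T\le t\le1.1T$ implies the event $A=\{T\le s^*\le1.1T\}$. This event depends only on $(I,x^*)$. For each $x^*$, it holds for at most $11$ values of $I$. Set
$$\beta=\frac{10}T,\quad\kappa=1-\beta^2,\quad\epsilon=T(1-\kappa^2),\quad a=\frac12+2\epsilon s,\quad\varrho=(\beta^{-2}+2s^2)^{-1/2}.$$
We have $\kappa\ge0.99$, $0\le\epsilon s\le2$, $a\in[1/2,9/2]$ and $\varrho\ge0.99\beta$.

Take $W\sim\mathcal N(0,I_m/2)$ and standard Gaussian vectors $\zeta\in\mathbb R^m$ and $\xi'\in(\mathbb R^m)^2$. Under both measures, these are independent of each other and of $(x,x^*,\omega)$. Note that $(x,\omega,W,\zeta,\xi')$ has the same law under $\mathbb P$ and $\mathbb P_0$. Put
$$V_1=U+s\omega+W,\qquad\omega_1=\sqrt\kappa\,\omega+\beta\zeta.$$
The conditional covariance of $\omega$ given $(x,V_1,\omega_1)$ is $\varrho^2I_m$. Thus
$$\chi=\big(\omega-\mathbb E_0[\omega\mid x,V_1,\omega_1]\big)/\varrho$$
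is standard Gaussian and independent of $(x,x^*,V_1,\omega_1)$ under $\mathbb P_0$.

Off $A$, let $u=0$. On $A$, let
$$u_1=\frac{(1-\kappa^2)(s^*-T)}{\kappa\beta\varrho\,t},\qquad u_2=\frac{1+\epsilon s}{\varrho\sqrt a\,t}.$$
Using $1-\kappa^2\le2\beta^2$, $t\ge T$ and $(1+\epsilon s)^2\le2a$, we get $0\le u_1\le0.21$ and $0\le u_2\le0.15$. For fixed $s$, both coordinates are affine in $1/t$. On $A$, the vector $u$ therefore lies in a segment $\Sigma_s$ of the disc of radius $1/2$. Define
$$(\xi_1,\xi_2)=u\chi+(I_2-uu^\top)^{1/2}\xi',\qquad\omega_2=\sqrt\kappa\,\omega_1+\beta\xi_1,\qquad V_2=V_1+\sqrt a\,\xi_2.$$
Under $\mathbb P_0$, the pair $(\xi_1,\xi_2)$ is standard Gaussian and independent of $(x,x^*,V_1,\omega_1)$.

Consider the triples
$$J_0=(I,V_1,\omega),\qquad J_1=(I,V_1,\omega_1),\qquad J_2=(I,V_2,\omega_2).$$
Under $\mathbb P_0$, each is independent of $x^*$. Let $F_0,F_1,F_2$ be their $\mathbb P_0$-densities with respect to $\lambda$, the product of counting measure, Lebesgue measure and standard Gaussian measure.

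**Step 2: a lower bound on $p$.** We claim that, for $\Lambda\ge1$,
$$\mathbb P\big(A,\ F_2(J_2)>\Lambda^3p\big)\le5\Lambda^{-1/4}.\tag{2}$$

Since $\gamma_{1/2}*\gamma_{1/2}=\gamma_1$, the mean of $F_0(J_0)$ given $(x,\omega)$ is the integral defining $p$, restricted to $\lfloor100S^*/T\rfloor=I$. Hence $\mathbb E[F_0(J_0)/p]\le1$.

Let $O$ be the Markov operator of the step $\omega\mapsto\sqrt\kappa\,\omega+\beta\zeta$ in the last coordinate. It preserves $\lambda$, so
$$\mathbb E\big[F_1(J_1)/F_0(J_0)\big]\le\int OF_1\,d\lambda=1.$$
Neither ratio involves $x^*$, so these bounds hold under both measures. Each ratio exceeds $\Lambda$ with probability at most $1/\Lambda$.

It remains to control $E=\{F_2(J_2)>\Lambda F_1(J_1)\}$. Let $H_a$ act on the middle coordinate. The Cauchy–Schwarz inequality and Lemma 3(i) give
$$\mathbb E_0\sqrt{F_2(J_2)/F_1(J_1)}\le\int\sqrt{F_1}\ \sup_{1/2\le a\le9/2}H_aO\sqrt{F_2}\ d\lambda\le2.$$
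Thus $\mathbb P_0(E)\le2\Lambda^{-1/2}$.

Write $\mathbf 1_E=f(\xi_1,\xi_2)$, where the function $f$ is determined by $(x,V_1,\omega_1)$. Integrating out $\xi'$ gives
$$\mathbb P(A\cap E)\le\mathbb E\sup_{u\in\Sigma_s}\Pi_uf(\chi).$$
The right side does not involve $x^*$, so it can be computed under $\mathbb P_0$. Apply Lemma 3(ii) conditionally on $(x,V_1,\omega_1)$, and then Jensen's inequality. This bounds it by $2\,\mathbb P_0(E)^{1/2}\le3\Lambda^{-1/4}$, and (2) follows.

**Step 3: a Gaussian identity.** Work under $\mathbb P_0$, conditionally on $(x,x^*)\in A$. The auxiliary vectors are jointly Gaussian, with independent coordinates. In each coordinate,
$$\operatorname{Var}\omega_2=1,\qquad\operatorname{Var}V_2=s^2+1+2\epsilon s,\qquad\operatorname{Cov}(V_2,\omega_2)=\kappa s,$$
$$\operatorname{Cov}(\omega,\omega_2)=\kappa+\beta\varrho u_1,\qquad\operatorname{Cov}(\omega,V_2)=s+\sqrt a\,\varrho u_2.$$
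Let $\psi=(s^*-\epsilon)/\kappa$ and $N=t\omega-(V_2-U)-\psi\omega_2$. Then $N$ is centered, and the choice of $u$ gives
$$\operatorname{Cov}(N,\omega_2)=\kappa s^*-\psi+t\beta\varrho u_1=0,\qquad\operatorname{Cov}(N,V_2)=-1-\epsilon s+t\sqrt a\,\varrho u_2=0.$$
So $N$ is independent of $(V_2,\omega_2)$. Its variance in each coordinate is
$$b=t^2-\operatorname{Var}(V_2+\psi\omega_2)=(s^*)^2-1-\psi^2.$$
The variable $s$ has cancelled: both $b$ and $\psi$ depend only on $(I,x^*)$. Since $\Delta=V_2-U^*+\psi\omega_2+N$, we have on $A$
$$\mathbb E_0[\gamma_1(\Delta)\mid x,x^*,V_2,\omega_2]=\gamma_{1+b}(V_2-U^*+\psi\omega_2).\tag{3}$$

**Step 4: integration.** Let $A'=\{|\langle\omega_2,U^*\rangle|\ge\ell/2\}$. By the definition of $\mathbb P$ and (3),
$$\mathbb P\big(A\cap A',\ F_2(J_2)\le\Lambda^3p\big)\le\Lambda^3\,\mathbb E_0\Big[\mathbf 1_{A\cap A'}\frac{\gamma_{1+b}(V_2-U^*+\psi\omega_2)}{F_2(J_2)}\Big].$$
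The integrand is a function of $(J_2,x^*)$, and $J_2$ has density $F_2$ given $x^*$. The density cancels. The integral over $V_2$ is then at most $1$, the sum over $I$ has at most $11$ terms, and the integral over $(\omega_2,x^*)$ equals $q$. Together with (2),
$$\mathbb P(A\cap A')\le5\Lambda^{-1/4}+11\Lambda^3q.$$
Taking $\Lambda=q^{-4/13}$, or $\Lambda\to\infty$ if $q=0$, gives $\mathbb P(A\cap A')\le16q^{1/13}$.

Finally, given $(x,x^*,\omega)$, the vector $\omega_2$ is Gaussian with mean $(\kappa+\beta\varrho u_1)\omega$, and this coefficient exceeds $1/2$. Whenever $|\langle\omega,U^*\rangle|\ge\ell$, the event $A'$ therefore has conditional probability at least $1/2$. This gives the constant $32$. ∎

### 5.3 Proof of Proposition 1

Let $R^\perp=R-\langle w,R\rangle w$, and put
$$\omega=\sqrt m\,wG,\qquad S=\frac{\langle w,R(X)\rangle}{h\sqrt m},\qquad U=\frac{R^\perp(X)G}h.$$
Define $S^*,U^*$ in the same way from $X^*$. Then $Z/h=U+S\omega$, and $\omega$ is independent of the restriction of $G$ to $w^\perp$. Conditionally on that restriction, we are in the setting of Lemma 4. The quantity to bound is $mh^2\,\mathbb Et^2$.

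We always have $mh^2t^2\le4$, and $\mathbb P(\|\omega\|^2<m/2)\le8/m$. This event contributes at most $32/m$.

Suppose next that $\|\omega\|^2\ge m/2$ and $|\langle\omega,U^*\rangle|<m|t|/4$. The identity
$$t\|\omega\|^2=\langle\omega,\Delta\rangle-\langle\omega,U\rangle+\langle\omega,U^*\rangle$$
gives $|t|\le3\|\Delta\|/\sqrt m+4|\langle\omega,U\rangle|/m$. By Lemma 1,
$$\mathbb Ee^{\|\Delta\|^2/3}=\mathbb E\big[D_{\sqrt3h}(Z)/D_h(Z)\big]\le14^m,$$
so $\mathbb E\|\Delta\|^2\le8m$. Also $\mathbb E\langle\omega,U\rangle^2\le h^{-2}$. This case contributes at most $C(mh^2+1/m)$, as does the event $|t|\le101$.

In the remaining case, $|t|>101$ and $|\langle\omega,U^*\rangle|\ge m|t|/4$. The intervals $[1.01T_k,1.1T_k]$, with $T_k=100(1.1/1.01)^k$ for $k\ge0$, cover $[101,\infty)$. Given $X$, the variable $h\langle\omega,U\rangle$ has the law of $\|R^\perp(X)\|\sqrt{\chi_m^2/m}$ times an independent standard Gaussian. Its absolute moment of order $39$ is thus bounded by an absolute constant, and
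$$\mathbb P\big(|\langle\omega,U\rangle|\ge mT_k/8\big)\le C(hmT_k)^{-39}.$$
Apply Lemma 4 with $\ell=mT_k/4$, and remove the conditioning by Jensen's inequality. The contribution of this case is at most
$$Cmh^2\sum_{k\ge0}T_k^2\min\{1,(hmT_k)^{-3}\}\le Cmh^2(hm)^{-2}=C/m.\qquad∎$$

### 5.4 Proof of Theorem 1

If $n^{1/m}<56$, the claim follows from $\mathcal L\le4$. Otherwise Lemma 2 applies. The law of $X^*$ is absolutely continuous with respect to $\mu$, so
$$
\mathbb E(\bar g_h(Z)-\eta(X))^2\le\mathbb E(\eta(X^*)-\eta(X))^2\le8\|f-\eta\|_\infty^2+2M\sum_i\mathbb E\langle w_i,R(X)-R(X^*)\rangle^2.
$$
Now use Proposition 1 with $mh_n^2=56^2n^{-2/m}$. ∎

### 5.5 Proof of Theorem 2

The upper bound follows from $\mathcal L\le4$ and Theorem 1, applied to the average of the exact machines. For the lower bound, it suffices to treat the two terms separately. We take an even $M\ge1/\theta$ and put $k=\lceil\theta M\rceil$, so that $k\le\min\{2\theta M,M/2\}$.

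**The term $1/(\theta m)$.** Let $M\ge4m+4$ and $\tau=\min\{1,1/(9\sqrt{\theta m})\}$. Let $Y$ be uniform on $\{0,\tau\}$. Independently, let $\xi\in[-1,1]^{M/2}$ have iid coordinates with density $\cos^2(\pi y/2)$, whose Fisher information for location is $\pi^2$. Take $X=(Y,\xi)$. Let $k$ machines output $Y$, let $M/2$ others output the coordinates of $\xi$, and let the rest output zero.

Then $\mathbf r(X)G=Yb+\xi G_1$, where $G_1$ is a block of $M/2$ rows of $G$ and $b\sim\mathcal N(0,kI_m/m)$ is independent of $G_1$. With $v=b(G_1^\top G_1)^{-1}G_1^\top$, this reads
$$\mathbf r(X)G=(\xi+Yv)G_1.$$
The mean of the inverse Wishart distribution gives
$$\mathbb E\|v\|^2=\frac{km}{M/2-m-1}\le8\theta m.$$

Fix $G$, and let $\Phi$ be the density of $\xi$. The total variation distance between the laws of $\xi$ and $\xi+\tau v$ is at most
$$\frac\tau2\int|\langle v,\nabla\Phi\rangle|\le\frac{\pi\tau\|v\|}2.$$
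Every function of $Z$ therefore has mean square error at least $\frac{\tau^2}4(1-\pi\tau\|v\|/2)$. Averaging over $G$ gives $\mathbb E\inf_h\mathcal L(h)\ge\tau^2/8$. The choice $\theta=1/M$ proves Remark 1.

**Building libraries.** The remaining examples have finitely many inputs, indexing orthonormal vectors $e_v$. Suppose we are given numbers $\sigma(x)\in[-1,1]$ and vectors $\mathbf b(x)=\sum_vb_v(x)e_v$ with $\sum_v|b_v(x)|\le1/2$.

Take $M$ to be a large power of two, and let $\mathbf h_v$ be distinct rows of a Hadamard matrix of order $M/2$. Let $k$ machines output $\sigma(x)$, let $M/2$ others output the coordinates of $\sqrt2\sum_vb_v(x)\mathbf h_v$, and let the rest output zero. All machines are bounded by $1$, and
$$\|R(x)-R(x')\|^2=\frac kM(\sigma(x)-\sigma(x'))^2+\|\mathbf b(x)-\mathbf b(x')\|^2.\tag{4}$$

**The term $n^{-2/m}/\theta$.** We may assume that $m$ and $n$ exceed large absolute constants. Bounded $m$ is covered by the first term. For bounded $n$, take $Y$ to be an independent random sign and all machines zero, which gives risk $1/n$.

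Define $c_0$ by $4.8c_0^2/c_1=10^{-4}$, and set
$$\delta=c_0n^{-1/m},\qquad\tau=\min\Big\{1,\frac\delta{20\sqrt\theta}\Big\},\qquad h_0^2=\frac{1.2\,\delta^2}{c_1m}.$$
The law of $X$ has three parts, each of mass $1/3$ and each uniform on its atoms:

- A *hub*, consisting of one atom with $\mathbf b=0$ and $Y=0$.
- A *cloud* of at least $e^{c_1m}$ atoms, with $\mathbf b(v)=\delta e_v$ and $Y=\tau$.
- A *sparse part* of $n$ atoms, with $\mathbf b(v)=e_v/2$ and $Y$ uniform on $\{-1,0\}$.

Take $\sigma=\eta$. We show that small bandwidths fail on the sparse part and large ones fail on the cloud.

Fix a query in the sparse part. With probability at least $2/9$, its atom appears exactly once in the sample. All other atoms are at distance at least $1/2$ before projection. At bandwidth $h_0$, the observations at those atoms have expected total weight at most
$$n\Big(1+\frac1{4mh_0^2}\Big)^{-m/2}\le n(4mh_0^2)^{m/2}\le\frac1{100}.$$
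So, with probability at least $0.18$, one observation has weight $1$ and the others have total weight at most $1/4$, for all $h\le h_0$. The prediction is then within $2/5$ of $-1$ or $0$, whereas $\eta=-1/2$. The error is at least $1/10$.

Now fix a query in the cloud. By (4), its squared distance to the hub is at most $1.01\delta^2$, and its squared distance to every other cloud atom is $2\delta^2$. By (1) and the inequalities of Markov and Chebyshev, the following hold together with probability at least $0.9$:

- The hub appears at least $n/4$ times in the sample.
- Its squared projected distance to the query is at most $1.2\delta^2$.
- At most $ne^{-c_1m/2}$ cloud observations are within squared projected distance $1.8\delta^2$. (Their expected number is at most $2ne^{-c_1m}$.)

On this event, for every $h\ge h_0$, the cloud has total weight at most
$$ne^{-c_1m/2}+ne^{-0.9\delta^2/h^2}\le2ne^{-0.6\delta^2/h^2}.$$
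This is at most eight times the total weight of the hub. All responses outside the cloud are nonpositive, so the prediction is at most $8\tau/9$.

Let $\pi_1$ and $\pi_2$ be the probabilities of these two events given $(\mathcal D_n,G)$, for a query drawn from the respective part. Then
$$\mathbb E\inf_h\mathcal L(h)\ge\frac{\tau^2}{300}\,\mathbb E\min\{\pi_1,\pi_2\}\ge\frac{\tau^2}{300}\,\mathbb E(\pi_1+\pi_2-1)\ge c\tau^2,$$
as required.

**The full method.** Bounded $n$ is handled as above. Otherwise use the same example with $\delta=c_0$ and $100n$ cloud atoms. With probability at least $0.9$, a cloud query is absent from the sample and the hub appears at least $n/4$ times. The hub is then closer than every cloud observation, so the prediction is at most $4\tau/5$ for every $h$. Since $\tau\ge c$, the claim follows. ∎

### 5.6 Proof of Theorem 3(a)

We find a bandwidth at which the method is close to a conditional expectation. Given $G$, let $p_a=\gamma_a*\nu$ and
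$$\phi_a(z)=\mathbb E[Y\gamma_a(z-Z)\mid G]/p_a(z),$$
so that $\bar g_h=\phi_{h^2}$. For an independent $\zeta\sim\mathcal N(0,I_m)$, put
$$A_a=\phi_a(Z+\sqrt a\,\zeta)=\mathbb E[\eta(X)\mid G,Z+\sqrt a\,\zeta],\qquad\bar A_a=\mathbb E[A_a\mid G,X].$$

Both $p_a$ and $p_a\phi_a$ solve the heat equation, which gives the standard identity
$$\partial_a(p_a\phi_a^2)=\tfrac12\operatorname{div}\nabla(p_a\phi_a^2)-p_a\|\nabla\phi_a\|^2.$$
Integrate in space and in $a$. There are no spatial boundary terms because $\nu$ has compact support, and $|\phi_a|\le1$. With the Gaussian Poincaré inequality in $\zeta$, we obtain
$$\int_0^\infty\mathbb E(A_a-\bar A_a)^2\,\frac{da}a\le\int_0^\infty\mathbb E\|\nabla\phi_a(Z+\sqrt a\,\zeta)\|^2\,da\le1.$$
The assumption $\log n\ge e^{5m}$ implies $n^{1/m}\ge56^2$, and hence $\log(1/(mh_n^2))\ge(\log n)/m$. There is therefore a deterministic $a\in[h_n^2,1/m]$ with
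$$\mathbb E(A_a-\bar A_a)^2\le m/\log n.$$

Take $h=\sqrt{2a}$ and $\rho=p_a(Z+\sqrt a\,\zeta)/p_{2a}(Z)$. By the semigroup property,
$$\mathbb E[\rho\mid G,X]=1,\qquad\mathbb E[\rho A_a\mid G,X]=\bar g_h(Z).$$
Since $\mathbb E\,\gamma_a(z+\sqrt a\,\zeta)^2=(4\pi a)^{-m/2}\gamma_{3a/2}(z)$, the inequalities of Minkowski and Cauchy–Schwarz give
$$
\mathbb E[\rho^2\mid G,X]\le\Big(\frac43\Big)^{m/2}\frac{\big(\int e^{-\|Z-z\|^2/(3h^2)}\nu(dz)\big)^2}{D_h(Z)^2}\le\Big(\frac43\Big)^{m/2}\frac{D_{\sqrt3h}(Z)}{D_h(Z)}.
$$
Lemma 1 yields $\mathbb E\rho^2\le17^m$. Consequently,
$$\mathbb E|\bar g_h(Z)-\bar A_a|\le\mathbb E\big[\rho\,|A_a-\bar A_a|\big]\le\sqrt{17^mm/\log n}\le1/m.\tag{5}$$

We now compare $A_a$ with the linear predictor used in compressed least squares. Let $v=\sqrt M\,wG$. Given $X$, the variable $\langle v,Z+\sqrt a\,\zeta\rangle$ has mean $\langle w,\mathbf r(X)\rangle$ and variance at most $M\|w\|^2(2/m+a)$. Jensen's inequality and the optimality of conditional expectation give
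$$\mathbb E(\bar A_a-\eta(X))^2\le\mathbb E(A_a-\eta(X))^2\le\mathbb E\big(\langle w,\mathbf r(X)\rangle-\eta(X)\big)^2+3M\|w\|^2/m.$$
Combine this with (5), the bound $(\bar g_h-\eta)^2\le(\bar A_a-\eta)^2+4|\bar g_h-\bar A_a|$, and Lemma 2.

For the quantile bound, take $w$ uniform on the $\lceil\theta M\rceil$ best machines and use convexity. ∎

### 5.7 Proof of Theorem 3(b)

We place a light hub near every query at every scale. The construction is related in spirit to counterexamples for nearest-neighbour rules in infinite dimension, which go back to Preiss (see Cérou and Guyader (2006)). Set
$$J=\Big\lfloor\frac{\log n}{300\log\log n}\Big\rfloor,\qquad N=n^{1/(J+1/2)}=(\log n)^{300+o(1)},\qquad p=(\log n)^{-2}.$$
Take a rooted tree of depth $J+1$ in which nodes of equal depth have equally many children. The number of nodes at depth $j$ is the power of two in $[N^j,2N^j)$.

The root has mass $1/2$. Each of the depths $1,\dots,J$ has mass $p$, and the leaves have the remaining mass, which is at least $1/4$. Mass is uniform within each depth. Let $Y=\tau=1/40$ at the leaves and $Y=0$ elsewhere.

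Put $d_j=4^{-j-1}$ for $0\le j\le J$, and $d_{J+1}=0$. For a node reached from the root through $v_1,\dots,v_j$, let
$$\mathbf b(v_j)=\sum_{i=1}^j(d_{i-1}^2-d_i^2)^{1/2}e_{v_i}.$$
The coefficients sum to at most $1/3$. Let $\sigma=0$ at the root and $\sigma=\tau$ elsewhere, and build the library of (4) with $k=M/2$. The machines equal to $\sigma$ have risk $Jp\tau^2\le1/\log n$.

Fix a leaf as the query. Its squared distance to its ancestor at depth $j\le J$ is at most $1.01d_j^2$. If its last common ancestor with another leaf has depth $i$, their squared distance is $2d_i^2$.

Choose the constant in $m\ge C\log\log n$ so that $e^{c_1m}\ge N$ and $2^m\ge N^3$. For $0\le j\le J$, let $n_j$ count the leaf observations within squared projected distance $1.8d_j^2$ of the query. Split them according to whether the last common ancestor has depth greater than, equal to, or less than $j$. By (1),
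$$\mathbb E\,n_j\le n\Big(N^{-j-1}+N^{-j}e^{-c_1m}+\sum_{i<j}N^{-i}2^{-(j-i)m}\Big)\le3nN^{-j-1}.$$

We claim that, with probability $1-o(1)$ uniformly in $m$, the following hold for all $0\le j\le J$:

- $n_j\le nN^{-j-1}/p$. In particular, $n_J=0$.
- The ancestor at depth $j$ is within squared projected distance $1.2d_j^2$.
- That ancestor appears at least $npN^{-j}/4$ times in the sample, and the root appears at least $n/4$ times.

Indeed, Markov's inequality, (1) and Chebyshev's inequality bound the failure probability by
$$(J+1)\big(3p+N^{-1}+8p^{-1}N^{-1/2}\big)+4/n=o(1).$$
The same bounds hold for $m=\infty$, where distances are not distorted.

Work on this event and fix any $h>0$. Let $u_j=d_j^2/(2h^2)$, and let $\alpha_j$ be the total weight of the observations at the ancestor of depth $j$. Then
$$\alpha_j\ge\tfrac14npN^{-j}e^{-1.2u_j},\qquad\alpha_0\ge\tfrac14ne^{-1.2u_0}.$$
Assign each leaf observation to the smallest $j$ for which its squared projected distance exceeds $1.8d_j^2$. Such a $j\le J$ exists because $n_J=0$. Let $\ell_j$ be the total weight assigned to $j$.

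We have $\ell_0\le4\alpha_0$. For $j\ge1$, we have $\ell_j\le n_{j-1}e^{-1.8u_j}$ and $u_{j-1}=16u_j$, so
$$\frac{\ell_j}{\alpha_j}\le4p^{-2}e^{-0.6u_j},\qquad\frac{\ell_j}{\alpha_{j-1}}\le4p^{-2}N^{-1}e^{17.4u_j}.$$
For large $n$, the first bound is at most $1$ if $u_j\ge10\log\log n$, and the second is at most $1$ otherwise. Hence $\sum_j\ell_j\le5\sum_j\alpha_j$.

The prediction is therefore at most $5\tau/6$, simultaneously for all $h$, while $\eta=\tau$. Integrating over the leaves gives
$$\mathbb E\inf_{h>0}\mathcal L(h)\ge(1-o(1))\,\frac{\tau^2}{144}.\qquad∎$$

## References

- Biau, G., Fischer, A., Guedj, B. and Malley, J. D. (2016). COBRA: a combined regression strategy. *J. Multivariate Anal.* 146.
- Catoni, O. (2004). *Statistical Learning Theory and Stochastic Optimization*. Springer.
- Cérou, F. and Guyader, A. (2006). Nearest neighbor classification in infinite dimension. *ESAIM Probab. Stat.* 10.
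- Chaudhuri, K., Freund, Y. and Hsu, D. (2009). A parameter-free hedging algorithm. *NIPS*.
- Devroye, L. and Krzyżak, A. (1989). An equivalence theorem for $L_1$ convergence of the kernel regression estimate. *J. Statist. Plann. Inference* 23.
- Guhaniyogi, R. and Dunson, D. B. (2016). Compressed Gaussian process for manifold regression. *J. Mach. Learn. Res.* 17.
- Has, S. (2022). Consensual aggregation on random projected high-dimensional features for regression. arXiv:2204.02606.
- Has, S. (2023). Gradient COBRA: a kernel-based consensual aggregation for regression. arXiv:2310.01173.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Kabán, A. (2014). New bounds on compressive linear least squares regression. *AISTATS*.
- Kabán, A. (2015). A new look at nearest neighbours: identifying benign input geometries via random projections. *ACML*, PMLR 45.
- Maillard, O.-A. and Munos, R. (2009). Compressed least-squares regression. *NIPS*.
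- Mojirsheibani, M. (1999). Combining classifiers via discretization. *J. Amer. Statist. Assoc.* 94.
- Radovanović, M., Nanopoulos, A. and Ivanović, M. (2010). Hubs in space: popular nearest neighbors in high-dimensional data. *J. Mach. Learn. Res.* 11.
- Reeve, H. W. J. and Kabán, A. (2021). Statistical optimality conditions for compressive ensembles. arXiv:2106.01092.
- Stein, E. M. (1970). *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton University Press.
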